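# The Price of Not Rebuilding: A Sharp Threshold for Searching Pruned DiskANN Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

RP-Tuning, introduced by Zhang et al. [1], lowers the parameter of a DiskANN index from $\alpha_1$ to $\alpha_2$ by pruning the existing neighbor lists. Its reachability guarantee is vacuous for the parameters used in practice. We ask whether the pruned graph can still be searched quickly by *some* algorithm, and we determine its worst-case hop diameter up to constant factors. For aspect ratio $\Delta$, it is $\Theta(\log\Delta)$ if $1/\alpha_1+1/\alpha_2<1$. Otherwise it is $\Theta(\Delta^s)$, where $\alpha_1^{-s}+\alpha_2^{-s}=1$. The same law holds for any number of pruning rounds, and it is attained when the base graph is built by slow-preprocessing DiskANN itself. The failure also occurs in Euclidean space of constant dimension. For all $1<\alpha_2<\alpha_1\le1.3$, there are $n$-point datasets on which the original and rebuilt indices find every data point in $O(\log n)$ steps, while every search of the pruned index needs $\Omega(n^{0.55})$ steps.

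## 1 Introduction

DiskANN [2] builds a nearest neighbor graph whose density is controlled by a parameter $\alpha>1$. Since construction is expensive, Zhang, Padaki, Liang, Ives and Waingarten [1] proposed building once with $\alpha_1$ and then pruning each neighbor list with a smaller $\alpha_2$. They proved that the result has reachability at least $1/(1/\alpha_1+1/\alpha_2)$, and somewhat more in Euclidean space.

Reachability gives a search guarantee only when it exceeds $1$. The experiments in [1] use $\alpha_1=1.2$ and $\alpha_2\in\{1.1,1.05,1.01\}$, where even the Euclidean bound is below $0.64$. Yet the pruned indices perform very well. One possible explanation is that reachability is too pessimistic a measure. It describes a single greedy step, whereas the pruned graph might retain short paths that a wider beam or backtracking could find.

We show that this explanation fails in the worst case. The pruned graph is always strongly connected, but its hop diameter jumps from logarithmic to polynomial exactly where the general-metric bound of [1] reaches $1$. No choice of beam width or stopping rule can compensate for a large diameter. In Euclidean space, an arbitrarily small decrease from the standard value $\alpha_1=1.2$ can raise the diameter from $O(\log n)$ to $\Omega(n^{0.69})$.

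## 2 Preliminaries

Let $P$ be a set of $n$ points with metric $D$, doubling dimension $\lambda$ and aspect ratio $\Delta$. The *hop diameter* of a directed graph on $P$ is the maximum, over ordered pairs $(p,z)$, of the fewest edges on a path from $p$ to $z$.

A *graph search* starts at a vertex chosen independently of the query, and in each step reads the neighbor list of a discovered vertex. On a query $z\in P$, any finite multiplicative approximation must return $z$ itself. The hop distance from the start to $z$ is therefore a lower bound on the number of steps.

### 2.1 DiskANN and RP-Tuning Review

Fix a pivot $p$ and a parameter $\alpha$. We say that $u$ *covers* $z$ if $D(u,z)\le D(p,z)/\alpha$. RobustPrune repeatedly keeps the remaining candidate nearest to $p$ and discards the other candidates that it covers. As in the analysis of [1], there is no degree cap. Ties may be broken arbitrarily. We use two properties.

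- **(R1)** Each discarded candidate $z$ is covered by a kept point $u$ with $D(p,u)\le D(p,z)$.
- **(R2)** No kept point is covered by a point kept earlier. In particular, it is not covered by a kept point strictly nearer to $p$.

Write $\mathrm{DiskANN}(P,\alpha)$ for the slow-preprocessing graph, in which each $p$ prunes $P\setminus\{p\}$. It has degree $O((4\alpha)^\lambda\log\Delta)$ [3], and by (R1) it has the following property.

**Definition 2.1** ([4]). A graph is *sorted $\alpha$-reachable* if for all $p\ne z$, some out-neighbor $y$ of $p$ satisfies $D(p,y)\le D(p,z)$ and $D(y,z)\le D(p,z)/\alpha$.

On such a graph, greedy search finds any data point in $O(\log\Delta)$ steps. This is also the property of the base graph used in the proof of [1, Theorem 3.2].

A *schedule* is a sequence $\alpha_1>\dots>\alpha_m>1$ with $m\ge2$. Given a sorted $\alpha_1$-reachable graph $G_1$, obtain $G_j$ by pruning every out-neighbor list of $G_{j-1}$ with parameter $\alpha_j$. The case $m=2$ is RP-Tuning. We write $a_j=1/\alpha_j$. Hidden constants may depend on the schedule.

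## 3 The Hop Diameter after RP-Tuning

Let $s>0$ be the solution of $\sum_j\alpha_j^{-s}=1$. Table 1 summarizes our results.

**Table 1: Worst-case hop diameter after tuning.**

| Metric | Parameters | Base graph | Hop diameter |
|---|---|---|---|
| General | $\sum_j1/\alpha_j<1$ | DiskANN, or sorted reachable | $\Theta(\log\Delta)$ |
| General | $\sum_j1/\alpha_j\ge1$ | DiskANN, or sorted reachable | $\Theta(\Delta^s)$ |
| Euclidean, constant dimension | $\alpha_2<\alpha_1\le1.3$ | DiskANN | $\Omega(n^{0.55})$ |
| Constant doubling dimension | $1/\alpha_1+1/\alpha_2>1$ | Sorted reachable | $n^{\Omega(1)}$ |

**Theorem 3.1 (Sharp Threshold).** *Fix a schedule. Over all datasets of aspect ratio at most $\Delta$ and all sorted $\alpha_1$-reachable graphs $G_1$, the largest hop diameter of $G_m$ is*

$$\Theta(\log\Delta)\quad\text{if }\sum_j1/\alpha_j<1,\qquad\qquad\Theta(\Delta^s)\quad\text{if }\sum_j1/\alpha_j\ge1.$$

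*Both lower bounds hold with $G_1=\mathrm{DiskANN}(P,\alpha_1)$.*

For the three settings tested in [1], $s$ is about $5.2$, $6.9$ and $12$. Intermediate rounds also matter: tuning $3\to2.8$ always preserves logarithmic diameter, but tuning $3\to2.9\to2.8$ does not.

The hard instances for Theorem 3.1 have very many points compared with $\Delta$. The next two theorems give instances of polynomial size and constant dimension.

**Theorem 3.2 (Euclidean Separation).** *Let $1<\alpha_2<\alpha_1<(2-\sqrt2)^{-1/2}\approx1.3066$. There are constants $d$ and $\gamma>0.55$, and arbitrarily large sets $P\subset\mathbb R^d$ with $\Delta=O(n)$, with the following property. After $\mathrm{DiskANN}(P,\alpha_1)$ is pruned with $\alpha_2$, a constant fraction of the points are $\Omega(n^\gamma)$ hops from any given start vertex. One can take $\gamma>0.69$ for $\alpha_1=1.2$, and $\gamma\to1$ as $\alpha_1\to1$.*

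On these datasets, greedy search in either $\mathrm{DiskANN}(P,\alpha_1)$ or $\mathrm{DiskANN}(P,\alpha_2)$ finds any data point with $O(\log^2n)$ distance computations.

**Theorem 3.3 (Doubling Metrics).** *Let $m=2$ and $1/\alpha_1+1/\alpha_2>1$, and fix $1\le s'<s$. There are arbitrarily large datasets with $\lambda=O(1)$ and $n=\Delta^{\Theta(1)}$, and sorted $\alpha_1$-reachable graphs $G_1$ on them, such that $G_2$ has hop diameter $\Omega(\Delta^{s'})$.*

For each polynomial lower bound, we assign heights to the points and show that every surviving edge changes the height by $O(1)$. These bounds therefore persist if all reverse edges are added after tuning.

### 3.1 Proof of Theorem 3.1

#### Upper bounds

Scale the minimum distance to $1$. Given $p\ne z$, put $y_0=z$. Definition 2.1 and (R1) give out-neighbors $y_j$ of $p$ in $G_j$ such that

$$D(p,y_j)\le D(p,y_{j-1}),\qquad D(y_j,y_{j-1})\le a_jD(p,z).$$

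Here we take $y_j=y_{j-1}$ whenever $(p,y_{j-1})$ is an edge of $G_j$. If $\sum a_j<1$, the edge $(p,y_m)$ shrinks the distance to $z$ by a constant factor, so $O(\log\Delta)$ hops suffice.

In general, let $\Phi(r)$ be the largest hop distance in $G_m$ between points at distance at most $r$. Follow the edge $(p,y_m)$, and then travel to $y_{m-1},\dots,y_0$ in turn. This gives $\Phi(r)\le1+\sum_j\Phi(a_jr)$, with $\Phi(r)=0$ for $r<1$.

The function $\Psi=(m-1)\Phi+1$ therefore satisfies $\Psi(r)\le\sum_j\Psi(a_jr)$. The bound $\Psi(r)\le(\alpha_1r)^s$ holds on $[a_1,1)$, and it extends to $r\ge1$ by induction on $\lfloor\log_{\alpha_m}r\rfloor$. Hence $G_m$ is strongly connected, with hop diameter at most $(\alpha_1\Delta)^s$.

#### The logarithmic lower bound

Take the points $(\alpha_1+1)^i$ on a line. Each point other than the smallest keeps its predecessor, which covers all smaller points. Going from the largest point to the smallest thus takes $\Omega(\log\Delta)$ hops, already in $G_1$.

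#### The polynomial lower bound

If $s\ge1$ and $D$ is a metric, then so is $D^{1/s}$. Pruning $D^{1/s}$ with $\alpha_j$ is the same as pruning $D$ with $\alpha_j^s$. It therefore suffices to assume $\sum a_j=1$ and, for each large integer $R$, construct an instance with aspect ratio $O(R)$ and hop diameter $\Omega(R)$.

The idea is to make the chain $y_0,\dots,y_m$ as unhelpful as possible. Every point of the chain will be about equally far from $p$. In a coarse projection, however, the chain walks from $z$ back to $p$ in legs of relative lengths $a_1,\dots,a_m$. The surviving neighbor $y_m$ then makes almost no progress.

**A tower of graphs.** Let $H_R$ be the path on $\{0,\dots,R\}$. For $k=R,\dots,1$, construct $H_{k-1}$ as follows.

1. Double every edge of $H_k$.
2. Take a finite covering graph of this multigraph with girth greater than $6R$.
3. Take $M_k=|V(H_k)|$ disjoint copies of the cover, indexed by $\mathbb Z_{M_k}$.

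The cover exists by a standard argument. Assign distinct free generators to the edges, and lift using a finite quotient of the free group in which no nonempty reduced word of length at most $6R$ is trivial. Such a quotient exists because free groups are residually finite.

Let $P=V(H_0)\times\{0,1\}$, and call the second coordinate the *bit*. Let $\pi_k:P\to V(H_k)$ be the projection. Let $d_k(u,v)\in[0,\infty]$ be the graph distance between $\pi_ku$ and $\pi_kv$. The *height* of $u$ is $\pi_Ru$. Identify $V(H_k)$ with $\mathbb Z_{M_k}$, and define the *label*

$$\varphi_k(u)=(\text{index of the copy containing }\pi_{k-1}u)-\pi_ku\in\mathbb Z_{M_k}.$$

**Lemma 3.4.**

1. *We have $d_0\ge\dots\ge d_R$. A walk in $H_k$ lifts to each $H_i$ with $i\le k$, starting from any preimage of its first vertex.*
2. *For any $p,z\in P$, a walk of length $\tau\le R$ from $\pi_kz$ has a lift from $\pi_{k-1}z$ that ends at distance at least $\min\{d_{k-1}(p,z)+\tau,\,2R\}$ from $\pi_{k-1}p$.*
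3. *If $\varphi_k(u)=\varphi_k(v)$ and $\pi_ku\ne\pi_kv$, then $d_{k-1}(u,v)=\infty$.*
4. *Every vertex of $H_k$ has a preimage in $P$ with any prescribed bit and labels $\varphi_1,\dots,\varphi_k$.*

*Proof.* Part 1 is immediate. In part 3, the two points lie in different copies. For part 4, choose the appropriate copy at each stage of the tower.

For part 2, note that each step has two lifts. By the girth bound, a vertex at distance $\ell<3R$ from $\pi_{k-1}p$ has at most one neighbor at distance at most $\ell$. We can thus increase the distance at every step until it is at least $3R$. After that it cannot fall below $2R$. ∎

**The metric.** Define the *level* of a pair by

$$L(u,v)=\min\{k:d_k(u,v)\le k\}.$$

Then $L(u,v)\le k$ if and only if $d_k(u,v)\le k$. The function $L$ obeys the triangle inequality: if $L(u,v)=i$ and $L(v,w)=j$, then $d_k(u,w)\le k$ for $k=\min\{i+j,R\}$.

We perturb $L$ to control the order of pruning. Put $C=2m\alpha_1$ and

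$$\rho_j(k)=k+C-j\alpha_1,\qquad\tau_j(k)=\lfloor a_j\rho_{j-1}(k)-C\rfloor,\qquad\sigma_j(k)=\sum_{i=1}^j\tau_i(k).$$

We omit $k$ when it is clear. Each $\tau_j$ is nondecreasing in $k$. Since $a_j\alpha_1\ge1$,

$$a_j\rho_j<\tau_j+C\le a_j\rho_{j-1}.\tag{1}$$

We also have $a_jk-C-1<\tau_j<a_jk$ and $a_1<1/2$. Hence there is a constant $K$ such that, for all $k>K$,

$$C\le\tau_1\le\dots\le\tau_m,\qquad\tau_1+C\le k/2,\qquad1\le k-\sigma_m\le K.\tag{2}$$

The *rank* of a pair $(p,w)$ of level $k>K$ is the largest $j\in\{1,\dots,m\}$ such that

- $p$ and $w$ have different bits;
- $\varphi_{\tau_i}(p)=\varphi_{\tau_i}(w)$ for all $i\le j$;
- $d_k(p,w)\le k-\sigma_j$ and $d_{k-1}(p,w)\ge k+\sigma_j$.

If there is no such $j$, or if the level is at most $K$, the rank is $0$. The conditions are symmetric in $p$ and $w$, and those for $j$ imply those for smaller indices. The last condition holds with $j=0$ for every pair of level $k$.

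For $p\ne w$, set

$$D(p,w)=L(p,w)+C-\alpha_1\operatorname{rank}(p,w).$$

Since $L+C/2\le D\le L+C$, this is a metric with aspect ratio $O(R)$. A pair of level $k$ and rank $j$ is at distance $\rho_j(k)$.

Fix a pivot $p$. The level and rank of a point will mean those of its pair with $p$.

**Lemma 3.5.** *Let $k>K$ and $1\le j\le m$.*

*(a) If $w$ has level $k$ and rank at least $j$, and $u$ has level less than $k$, then $L(u,w)>\sigma_j(k)$.*

*(b) If $z$ has level $k$ and rank $j-1$, then some $w$ of level $k$ and rank at least $j$ satisfies $d_{\tau_j}(z,w)\le\tau_j$.*

*Proof.* For (a), suppose $L(u,w)\le\sigma_j$. As $\sigma_j\le k-1$, we get $d_{k-1}(u,w)\le\sigma_j$. Then $d_{k-1}(p,w)\le k-1+\sigma_j$, contradicting the rank of $w$.

For (b), walk $\tau_j$ steps in $H_k$ along a shortest path from $\pi_kz$ to $\pi_kp$. If the walk arrives early, continue back and forth along one edge. It ends within $\max\{k-\sigma_j,1\}=k-\sigma_j$ of $\pi_kp$.

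By Lemma 3.4, this walk has a lift to $H_{k-1}$ that ends at distance at least $k+\sigma_j$ from $\pi_{k-1}p$. Lift it further to $H_{\tau_j}$, starting at $\pi_{\tau_j}z$. Let $w$ be a preimage of the endpoint whose labels $\varphi_{\tau_1},\dots,\varphi_{\tau_j}$ agree with those of $p$ and whose bit differs. ∎

**Running the schedule.** Let $G_1=\mathrm{DiskANN}(P,\alpha_1)$. Put $N_0=P\setminus\{p\}$, and let $N_j$ be the out-neighborhood of $p$ in $G_j$.

**Lemma 3.6.** *For $1\le j\le m$ and $k>K$:*

*(a) If $w$ has level $k$ and rank $i\ge j$, then $N_j$ contains a point $w'$ of level $k$ and rank at least $i$ with $\pi_{\tau_j}w'=\pi_{\tau_j}w$.*

*(b) Every point of level $k$ in $N_j$ has rank at least $j$.*

*Proof.* We use induction on $j$, and for fixed $j$ on $k$.

For (a), let $Q=\{v\in N_{j-1}:\pi_{\tau_j}v=\pi_{\tau_j}w\}$. All members of $Q$ have level $k$, because $\tau_j\le k-1$. Some member has rank at least $i$. For $j=1$ this is $w$ itself, and for $j\ge2$ it comes from the induction hypothesis and $\tau_{j-1}\le\tau_j$.

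Take $v\in Q$ of maximum rank. If $v$ is kept, we are done. Otherwise, (R1) gives $u\in N_j$ with $D(p,u)\le D(p,v)$ and $D(u,v)\le a_j\rho_j(k)$. If $u\in Q$, then $u$ also has maximum rank, and again we are done. Suppose $u\notin Q$. We show that $D(u,v)\ge\tau_j(k)+C$, which contradicts (1).

- *The level of $u$ is $k$.* Then $u$ has rank at least $j$, so $u$ and $v$ share their bit and their label $\varphi_{\tau_j}$. The pair $(u,v)$ therefore has rank $0$, and it has level at least $\tau_j$ by Lemma 3.4(3).
- *The level of $u$ is $k'>k$.* Since $D(p,u)\le D(p,v)$, the rank of $u$ is at least $j+1$. Lemma 3.5(a) gives $L(u,v)>\sigma_{j+1}(k')\ge\tau_j(k)+C$.
- *The level of $u$ is less than $k$.* Lemma 3.5(a) gives $L(u,v)>\sigma_j$. This suffices if $j\ge2$ or if the pair $(u,v)$ has rank $0$. Otherwise $L(u,v)>K$, and $u$ has the same bit as $p$. So $u$ has rank $0$, and (b) at lower levels gives $L(p,u)\le K$. Thus $k\le L(p,u)+L(u,v)\le2L(u,v)$, and $D(u,v)\ge k/2\ge\tau_1+C$.

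For (b), by induction we need only show that each $z\in N_{j-1}$ of level $k$ and rank $j-1$ is discarded. Lemma 3.5(b) and part (a) give $w'\in N_j$ of level $k$ and rank at least $j$ with $L(z,w')\le\tau_j$. Then $D(p,w')<D(p,z)$, and by (1),

$$D(w',z)\le\tau_j+C\le a_jD(p,z).$$

Now apply (R2). ∎

By Lemma 3.6(b), each edge of $G_m$ has level at most $K$ or has rank $m$. Since $d_R\le d_k$ for all $k$, in both cases it changes the height by at most $K$, using (2). All heights $0,\dots,R$ occur, so the hop diameter is at least $R/K$. This proves Theorem 3.1. ∎

### 3.2 Proof of Theorem 3.2

Write $a=1/\alpha_1$ and $b=1/\alpha_2$, so that $2-\sqrt2<a^2<b^2<1$.

The dataset consists of vertical lines placed over a Cantor-like set. At each scale, DiskANN first keeps a horizontal edge. It then keeps a slanted edge to a point just outside the region already covered. The slanted edges make all long vertical edges redundant. But they are kept with almost no margin, so a slightly smaller parameter removes all of them.

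The following two lemmas are proved in the appendix.

**Lemma 3.7.** *The equation $\theta^2+\frac{1-\theta}{1+\theta}=a^2$ has a unique root $\theta_*\in(0,\sqrt2-1)$. For $\theta\in(\theta_*,\sqrt2-1)$ sufficiently close to $\theta_*$, define*

$$t=\sqrt{\frac{a^2-\theta^2}{1-a^2}},\qquad\bar t=\frac{a}{\sqrt{1-a^2}},\qquad Y=\sqrt{1+t^2}.$$

*Then $1<t<\bar t<t/\theta$, and*

$$1+(\rho-t)^2<a^2\rho^2\quad\text{for all }\rho\in[Y,Y/\theta],\tag{3}$$

$$1+(t-\theta\bar t)^2>\theta^2+t^2.\tag{4}$$

Inequality (3) says that a slanted neighbor covers the vertical direction up to the next scale. Inequality (4) says that it does not cover the next slanted neighbor.

**Lemma 3.8.** *For each $\varepsilon>0$ there is a dimension $d'$ with the following property. For every $J$ and $r_1>0$, put $r_k=r_1\theta^{1-k}$. There is a map $f:\{0,1\}^J\to\mathbb R^{d'}$ such that $r_k\le\|f(u)-f(v)\|\le(1+\varepsilon)r_k$ whenever $k$ is the largest index at which $u$ and $v$ differ.*

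**The dataset.** Fix $\theta$ as in Lemma 3.7. Choose $\eta>0$ small, and then $\varepsilon>0$ much smaller than $\eta$. Finally, let $S$ be a sufficiently large term of the sequence

$$g_0=1,\qquad g_{i+1}=\lfloor g_i/(1-a)\rfloor+1.$$

These constants depend only on $a$ and $b$. Set $r_1=2\bar tS$ and, for large $J$, let

$$P=f(\{0,1\}^J)\times\{0,1,\dots,\lfloor r_J\rfloor\}.$$

Fix a pivot $p$. Write $|z|=\|z-p\|$, and let the *height* $h(z)$ be the last coordinate of $z-p$. *Cluster $k$* consists of the vertical lines whose binary string last differs from that of $p$ at index $k$. It is at horizontal distance at least $r_k$ from all other lines.

Put $(\theta_1,t_1)=(0,\bar t)$, and $(\theta_k,t_k)=(\theta,t)$ for $k\ge2$. Cluster $k$ has horizontal diameter at most $(1+\varepsilon)\theta_kr_k$, and

$$\theta_k^2+t_k^2=a^2(1+t_k^2).\tag{5}$$

**Horizontal neighbors.** A point of cluster $k$ nearest to $p$ has height $0$. No point outside the cluster covers it at either parameter, because $r_k>b(1+\varepsilon)r_k$. By (R1), $G_1$ keeps such a nearest point, which we call $x_k$. By (5), $b>a$, and the choice of $\eta$ and $\varepsilon$:

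- at parameter $\alpha_1$, $x_k$ covers all points of cluster $k$ with $|h|\le(1-\eta)t_kr_k$;
- at parameter $\alpha_2$, $x_k$ covers all points of cluster $k$ with $|h|\le(1+\eta)t_kr_k$.

In particular, $x_k$ is the only neighbor of height $0$ in its cluster, and it survives in $G_2$.

Call a point *short* if it lies on the line of $p$ and has $|h|\le S$. Call it *flat* if $h=0$. Call it *slanted* if it lies in a cluster $k$ and satisfies $(1-\eta)t_kr_k\le|h|\le(1+\eta)t_kr_k$.

**Lemma 3.9.** *Every out-neighbor of $p$ in $\mathrm{DiskANN}(P,\alpha_1)$ is short, flat or slanted.*

*Proof.* Suppose not, and let $z$ be the first kept point of any other kind. By symmetry, assume $h(z)>0$. Define

$$W_k=r_k\sqrt{1+(1+\eta)^2t_k^2}.$$

*Step 1: the scale of $z$.* If $z$ lies in cluster $j$, then it is neither covered by $x_j$ nor slanted. So $h(z)>(1+\eta)t_jr_j$ and $|z|>W_j$.

Suppose instead that $z$ lies on the line of $p$. Since $S<r_1$, the short points are processed before all others, and the kept positive heights among them are $g_0,g_1,\dots,S$. The point at height $S$ does not cover $z$. Hence, for small $\eta$,

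$$|z|>\frac S{1-a}=\frac{1+a}{2a}\,r_1\sqrt{1+\bar t^{\,2}}>W_1.$$

In either case, let $k\le J$ be the largest index with $|z|>W_k$. Then $z$ lies on the line of $p$ or in a cluster $j\le k$, and

$$h(z)>(1+\eta)t_kr_k,\qquad Y\le|z|/r_k\le(1+\eta)Y/\theta.\tag{6}$$

The first inequality was shown above when $j=k$. In the other cases it holds because the horizontal distance from $p$ to $z$ is less than $r_k$. The last inequality follows from $|z|\le W_{k+1}$ if $k<J$, and from $|z|\le2r_J$ if $k=J$.

*Step 2: a slanted neighbor at this scale.* Choose $w$ in cluster $k$ at height $\lceil(1+\eta/2)t_kr_k\rceil$ and at horizontal distance at least $\theta_kr_k$ from $x_k$. This point belongs to $P$ by (6). It is slanted, and $|w|<W_k<|z|$.

By (R1), some kept point $y$ with $|y|\le|w|$ covers $w$, where possibly $y=w$. Since $y$ is kept before $z$, it is short, flat or slanted. By (5),

$$\|y-w\|^2\le a^2|w|^2=(\theta_k^2+t_k^2+O(\eta))\,r_k^2.\tag{7}$$

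We claim that $y$ is a slanted point of cluster $k$ with positive height. We rule out the alternatives.

- *$y$ is flat.* Then $\|y-w\|^2\ge\theta_k^2r_k^2+h(w)^2$. This exceeds $a^2|w|^2$, because $(1-a^2)h(w)^2\ge(1+\eta/2)^2(a^2-\theta_k^2)r_k^2$ and $\varepsilon\ll\eta$.
- *$y$ is slanted in a higher cluster.* Then $|y|\ge(1-\eta)Yr_k/\theta>|w|$, since $\bar t<t/\theta$.
- *$k\ge2$, and $y$ is short or is slanted in a lower cluster.* Then $h(y)\le(1+\eta)\theta\bar tr_k$. So $\|y-w\|^2/r_k^2\ge1+(t-\theta\bar t)^2-O(\eta)$, which contradicts (4) and (7).
- *$k=1$ and $y$ is short.* Then $\|y-w\|^2/r_1^2\ge1+(\bar t-\frac1{2\bar t})^2=\bar t^{\,2}+\frac1{4\bar t^{\,2}}$, which contradicts (7).
- *$y$ is slanted in cluster $k$ with negative height.* Then $\|y-w\|\ge(2-\eta)t_kr_k$, which contradicts (7) since $t_k>\theta_k$.

*Step 3: this neighbor covers $z$.* The horizontal distance between $y$ and $z$ is at most $(1+\varepsilon)r_k$. Also, $(1-\eta)tr_k\le h(y)<h(z)\le|z|$. With $\rho=|z|/r_k$, we obtain

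$$\|y-z\|^2/r_k^2\le(1+\varepsilon)^2+(\rho-(1-\eta)t)^2<a^2\rho^2.$$

The last inequality holds for small $\eta$ by (6), because (3) is strict on a compact interval. This contradicts (R2). ∎

Tuning discards every slanted neighbor, since it is covered by the corresponding $x_k$. Thus every edge of $G_2$ changes the last coordinate by at most $S$. From any start vertex, a constant fraction of the points are therefore $\Omega(r_J)$ hops away.

We have $\Delta=\Theta(r_J)=\Theta(\theta^{-J})$ and $n=\Theta((2/\theta)^J)$, so we may take

$$\gamma=\frac{\log(1/\theta)}{\log(2/\theta)}.$$

The bound $\theta<\sqrt2-1$ gives $\gamma>0.55$. For $\alpha_1=1.2$ we have $\theta_*<0.213$, which gives $\gamma>0.69$. Finally, $\theta_*\to0$ as $\alpha_1\to1$. This proves Theorem 3.2. ∎

### 3.3 Proof of Theorem 3.3

As in Section 3.1, we can run the construction with parameters $\alpha_j^{s'}$ and then replace $D$ by $D^{1/s'}$. So it suffices to treat $s'=1$. Write $a=1/\alpha_1$ and $b=1/\alpha_2$, so that $a+b>1$ and $b>1/2$. Choose an integer $d\ge2$ with $1/(d-1)<\min\{a+b-1,\,1-b\}$.

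Let $r_0=1$ and $r_{k+1}=\lceil r_k/(1-b)\rceil>2r_k$. Take $P=\mathbb Z_N^d$ with $N=2r_{J+1}-1$. Represent coordinates in $(-N/2,N/2)$, and let $\|v\|$ be the largest absolute value of a coordinate of $v$.

For a large constant $k_0$ and $0\le k\le J$, define sets $X_k$ of vectors of norm $r_k$.

- For $k<k_0$, let $X_k=\{-r_k,0,r_k\}^d\setminus\{0\}$.
- For $k\ge k_0$, take the vectors with one coordinate equal to $r_k$ and all others equal to $-\lfloor r_k/(d-1)\rfloor$, together with their negatives.

Put $X=\bigcup_kX_k$.

**Lemma 3.10.** *(a) Distinct $x,x'\in X$ with $\|x'\|\le\|x\|$ satisfy $\|x-x'\|\ge b\|x\|$.*

*(b) For each $z$ of norm $r>0$, there are $x\in X$ and $y\in P$ with $\|x\|\le\|y\|=r$, $\|y-z\|<ar$ and $\|x-y\|<br$.*

*Proof.* For (a), differences do not wrap around, since $N>4r_J$. For vectors in different layers, use $r_k-r_{k-1}\ge br_k$. Within layer $k$, the distance is at least $r_k(1-1/(d-1))\ge br_k$.

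For (b), suppose $r_k\le r<r_{k+1}$. By symmetry, assume $z_i=r$. Put $A=\lceil ar\rceil-1$ and $B=\lceil br\rceil-1$. Then $r-r_k\le B$ and $A+B\ge(a+b)r-2>r-2$.

Choose $x\in X_k$ with $x_i=r_k$. If $k<k_0$, match the signs of all coordinates of $z$, so that $|z_l-x_l|\le r-1\le A+B$ for every $l$. If $k\ge k_0$, then $|z_l-x_l|\le r+r/(d-1)\le A+B$, provided $k_0$ is large. Obtain $y$ by moving each $x_l$ toward $z_l$ by $\min\{B,|z_l-x_l|\}$. Then $\|y\|=y_i=r$, $\|x-y\|\le B$ and $\|y-z\|\le A$. ∎

For $u\ne v$, set $D(u,v)=\|u-v\|+\varepsilon$ if $u-v\in X$, and $D(u,v)=\|u-v\|+2\varepsilon$ otherwise. This is a metric with $\lambda=O(d)$ and $\Delta=\Theta(N)$. Take $\varepsilon>0$ small enough to preserve the strict inequalities in Lemma 3.10(b).

In $G_1$, join $p$ to $p+x$ for each $x\in X$. For each nonzero $z\notin X$, also join $p$ to $p+y$, with $y$ as in Lemma 3.10(b). This graph is sorted $\alpha_1$-reachable.

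At parameter $\alpha_2$, part (a) shows that no point of $p+X$ covers a later one. By part (b), every other candidate is covered by a strictly nearer point of $p+X$. Induction along the pruning order shows that exactly $p+X$ is kept. Every surviving edge thus changes the coordinate sum modulo $N$ by $O(1)$, so the hop diameter is $\Omega(N)$. This proves Theorem 3.3. ∎

### 3.4 Scope of the Results

We have not located the threshold in Euclidean space. For parameters between the range where the Euclidean bound of [1] exceeds $1$ and the range of Theorem 3.2, the question remains open. The constants in Theorem 3.2, including the dimension, worsen as $\alpha_2$ approaches $\alpha_1$.

Our results are worst-case statements in the theoretical model of [1], and they do not contradict the experiments there. They show that an explanation of those experiments must use further properties of the data or of the practical Vamana construction. Low dimension and a slow-preprocessing base graph are not enough.

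## 4 Related Work

The closest work is [1], which introduced RP-Tuning and analyzed a single step using four-point configurations. Our upper bound applies its chain of witnesses recursively, and the logarithmic upper bound for $m=2$ follows directly from its theorem. We know of no earlier bounds on the diameter of the pruned graph when its reachability is at most $1$.

Indyk and Xu [3] introduced $\alpha$-reachability. They also exhibited instances on which practical graph indices empirically take linear query time. Gollapudi et al. [4] introduced sorted reachability. Guarantees for adaptive beam search are known on navigable graphs [5] and on $\alpha$-reachable graphs [6]. Lower bounds in this area have mostly concerned the number of edges [7, 8]. In particular, Khanna, Padaki and Waingarten [8] use a Euclidean binary tree to show that slow-preprocessing DiskANN can be far denser than necessary.

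High-girth covers and powers of metrics are standard tools. Our branching tower and our product of a Cantor set with an interval are in the spirit of Laakso's spaces [9]. The cyclic reuse of coordinates in Lemma 3.8 comes from Assouad [10].

## Appendix A: Proof of Lemma 3.7

Let $g(\theta)=\theta^2+\frac{1-\theta}{1+\theta}$. On $[0,\sqrt2-1]$ we have $g'(\theta)=2\theta-2/(1+\theta)^2<0$, and $g$ decreases from $1$ to $2-\sqrt2$. This gives the unique root $\theta_*$.

For $\theta<\sqrt2-1$, we have $a^2-\theta^2>\sqrt2-1>1-a^2$. Hence $t>1$ and $\theta^2<t^2/\bar t^{\,2}<1$.

**Inequality (3).** We must show that the convex quadratic $q(\rho)=(1-a^2)\rho^2-2t\rho+Y^2$ is negative at $Y$ and at $Y/\theta$. Put $\mu=t/Y$. Then

$$\mu^2=\frac{a^2-\theta^2}{1-\theta^2},\qquad1-a^2=(1-\mu^2)(1-\theta^2).$$

At the right endpoint,

$$\frac{\theta^2}{Y^2}\,q(Y/\theta)=1-a^2-2\theta\mu+\theta^2=(1-\theta\mu)^2-\mu^2.$$

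This is negative exactly when $\mu(1+\theta)>1$, or equivalently when $a^2>g(\theta)$. That holds for $\theta>\theta_*$.

At $\theta=\theta_*$ we have $\mu=1/(1+\theta)$ and $1-a^2=2\theta\mu-\theta^2$. So at the left endpoint,

$$\frac{q(Y)}{Y^2}=2-a^2-2\mu=(1-\theta)\Big(1+\theta-\frac2{1+\theta}\Big)<0.$$

By continuity, this remains true for $\theta$ near $\theta_*$.

**Inequality (4).** We need $1-\theta^2>2\theta t\bar t-\theta^2\bar t^{\,2}$. Use $2t\bar t\le t^2+\bar t^{\,2}$ and multiply by $1-a^2$. It then suffices to show that

$$1-\theta^2+\theta^3-a^2(1+2\theta-2\theta^2)>0.$$

At $\theta=\theta_*$, substituting $a^2=g(\theta)$ turns the left side into

$$\frac{\theta^2(1-\theta)(1-2\theta)(2+\theta)}{1+\theta}>0.$$

Continuity completes the proof. ∎

## Appendix B: Proof of Lemma 3.8

Fix a large integer $W$, and extend each $u\in\{0,1\}^J$ by zeros in both directions. Let $e(i,u)$ be the standard basis vector of $\mathbb R^{W2^W}$ indexed by $(i\bmod W;\ u_i,\dots,u_{i+W-1})$. Define

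$$F(u)=\sum_{i=2-W}^{J}\theta^{-i}e(i,u).$$

Suppose that $u$ and $v$ last differ at index $k$. In $F(u)-F(v)$, the terms with $i>k$ vanish. The $W$ terms with $k-W<i\le k$ are mutually orthogonal and have norms $\sqrt2\,\theta^{-i}$. The remaining terms have total norm at most $3\theta^{W-k}$. Therefore

$$\Big|\,\theta^k\|F(u)-F(v)\|-c_W\Big|\le3\theta^W,\qquad\text{where }c_W=\Big(2\sum_{i=0}^{W-1}\theta^{2i}\Big)^{1/2}\ge\sqrt2.$$

Take $W$ large in terms of $\varepsilon$, and let $f=\theta r_1F/(c_W-3\theta^W)$. ∎
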